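# Adaptive Incentive Design without Exploration: Near-Optimal Regret for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who steers agents with unknown costs is usually thought to face a trade-off between learning their preferences and regulating their actions. This paper shows that, to leading order, there is no such trade-off. We study *mean matching*, the rule that posts an incentive whose posterior mean response equals the desired profile. The rule is well defined for games with unique equilibria, monotone or not, and has almost-sure logarithmic regret in every such polynomial game. The main theorem concerns smooth, possibly nonparametric classes of games observed in Gaussian noise. The Bayes regret of any policy equals that of mean matching plus the energy the policy spends on probing, up to an $\varepsilon$-fraction and a constant independent of the prior, the horizon and the targets. Mean matching is therefore Bayes optimal up to a factor $1+\varepsilon$ and an additive constant. With a suitably drawn prior, it is minimax optimal in the same sense. We also compute the optimal regret.

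## I. Introduction

In incentive design, a planner attaches payments to the actions of self-interested agents so that they choose a socially desirable profile. When the agents' costs are private, each incentive both regulates current behavior and produces data for later rounds. Choosing incentives optimally is then a dual control problem in the sense of Feldbaum [5], [6]. Its exact solution requires dynamic programming over posterior distributions.

Existing incentive schemes secure learning through excitation. Ratliff and Fiez [3] assume persistent excitation. Vasileiou, Zhang and Zhang [1] insert Gaussian probing rounds and obtain almost-sure regret $O(t^{2/3}\log t)$ for decoupled polynomial costs. In [2] they obtain $O(t^{1/2}\log t)$ for diagonally strictly convex polynomial games, and [4] uses decaying probing in linear-quadratic dynamic games. These works do not determine how much probing is worth.

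Sharp answers are known in special models. For one input and a fixed target, Lai and Robbins [7] attain regret $\sigma^2\log t$ by stochastic approximation, which Wei [9] studies in several dimensions. Logarithm laws also hold for linear systems [10], [11], although certainty equivalence can fail to converge [8]. General decision-making bounds [12], [13] cover broad model classes, but do not match the optimal policy to leading order. We know of no such comparison that holds uniformly over priors on nonlinear games.

This paper makes two contributions.

First, we show that the planner can always aim at the target without bias. Large taxes and subsidies saturate every agent, whatever its type, so some incentive makes the *average response* of the candidate games equal to the target. Posting it gives regret controlled by the prior mass near the true game (Theorem 1). No excitation, monotonicity or linear parametrization is needed.

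Second, we prove that no policy does appreciably better (Theorem 2). Any bias introduced for the sake of learning is added to the regret, and almost none of it is recovered later. This holds for every prior and horizon, for moving targets, and for agents who adjust gradually. Near-optimality holds simultaneously for all smooth social costs with nondegenerate minima at the targets.

Several ingredients have precedents. The rule is akin to posterior matching in feedback communication [14]. Fixed points of aggregated models appear in defensive forecasting [15] and in equilibrium query algorithms [16]. The link between squared error and information comes from [17], [18], and the proof of Theorem 1 uses standard Bayesian mixture arguments (cf. [19]). The main new step shows that all policies acquire nearly the same information, up to a small multiple of their own regret.

**Notations.** The Euclidean and operator norms are both written $|\cdot|$, and $|u|_W^2=u^\top Wu$. Mutual information $I(\cdot\,;\cdot)$ is in nats, and $\mathbb I$ is the identity matrix. Positive constants $c,C$ may change between lines.

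## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in[l_i,u_i]$. Let $\mathcal X$ be the product of these intervals and $B$ its diameter. The planner posts $p\in\mathcal P=[-P,P]^n$, and agent $i$ incurs the cost $\ell_i(x)+p_ix_i$. Here $\ell_i$ is convex in $x_i$ and may depend on all actions.

An unknown type $\theta\in\Theta$ determines the continuous pseudo-gradient $F_\theta=(\partial\ell_i/\partial x_i)_i$. The Nash equilibria under $p$ are the points $x\in\mathcal X$ satisfying
$$
(F_\theta(x)+p)^\top(x'-x)\ge0\quad\text{for all }x'\in\mathcal X. \tag{1}
$$
Starting from a known $x(0)$, agents of type $\theta$ play
$$
x_\theta(t)=H_\theta\big(x_\theta(t-1),p(t)\big). \tag{2}
$$
We write $x(t)$ for the trajectory of the true type. Two response rules are of particular interest.

- **(E) Equilibrium play.** Problem (1) has a unique solution $h_\theta(p)$ for each $p\in\mathbb R^n$, and $H_\theta(x,p)=h_\theta(p)$. We take $P>\max_{i,x}|F_{\theta,i}(x)|$.
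- **(G) Gradient play.** $H_\theta(x,p)=\operatorname{proj}_{\mathcal X}\big(x-\alpha(F_\theta(x)+p)\big)$, where the step size $\alpha$ is part of the type. We take $P\ge\max_{i,x}|F_{\theta,i}(x)|+B/\alpha$.

**Assumption 1.** The map $H_\theta(x,p)\in\mathcal X$ is jointly measurable and is continuous in $p$. Its $i$th coordinate equals $l_i$ when $p_i=P$ and $u_i$ when $p_i=-P$.

This is immediate for (G). For (E), the map $h_\theta$ has a closed graph and takes values in a compact set, so it is continuous. Its boundary values follow from (1).

**Lemma 1.** *Under Assumption 1, for any past incentives, any probability measure $\mu$ on $\Theta$ and any $r\in\mathcal X$, some $p\in\mathcal P$ satisfies*
$$
\int H_\theta\big(x_\theta(t-1),p\big)\,\mu(d\theta)=r. \tag{3}
$$

*Proof.* The left side $\bar H(p)$ is continuous and has the boundary values in Assumption 1. By Brouwer's theorem, $p\mapsto\operatorname{proj}_{\mathcal P}(p+\bar H(p)-r)$ has a fixed point $p$. If $|p_i|<P$, then $\bar H_i(p)=r_i$. If $p_i=P$, the fixed-point equation gives $\bar H_i(p)\ge r_i$, while $\bar H_i(p)=l_i\le r_i$. The case $p_i=-P$ is symmetric. ∎

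The planner observes $y(t)=x(t)+e(t)$. A *policy* chooses $p(t)$ measurably with respect to $\mathcal F_{t-1}=\sigma(U,y(1),\dots,y(t-1))$, where $U$ is an independent random seed.

**Assumption 2.** For a known $\sigma>0$, conditionally on the type and the past, $\mathbb E\,e^{\lambda^\top e(t)}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda\in\mathbb R^n$.

**Remark 1.** In [1], a separate estimator sees exact responses and noisy incentives. Here the planner remembers its incentives and the responses are noisy. This is an errors-in-variables version of the regression in [1], so the two observation models are not identical.

In round $t$ the planner has a continuous social cost $\Psi_t$ with a known minimizer $r(t)\in\mathcal X$, called the target. The tracking regret and the social regret are
$$
R_T=\sum_{t=1}^T|x(t)-r(t)|^2,\qquad S_T=\sum_{t=1}^T\big[\Psi_t(x(t))-\Psi_t(r(t))\big]. \tag{4}
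$$
For a constant target, $R_T$ is the regret used in [1].

**Problem.** Find a policy that achieves:

1. *Regulation:* $R_t=o(t)$ almost surely in coupled games, without an excitation condition.
2. *Optimality:* expected regret that matches the best possible policy to leading order, for every prior on $\Theta$.

## III. An Algorithm for Incentive Design without Exploration

Certainty equivalence averages the types and then inverts the response map. Algorithm 1 averages the response maps instead.

> **Algorithm 1: Mean matching**
>
> **Parameters:** a prior $\pi_0=\pi$ and the noise level $\sigma$.
>
> For $t=1,2,\dots$:
> 1. Post a solution $p(t)$ of (3) with $\mu=\pi_{t-1}$ and $r=r(t)$.
> 2. Observe $y(t)$ and update
> $$\pi_t(d\theta)\propto\exp\big(-|y(t)-x_\theta(t)|^2/2\sigma^2\big)\,\pi_{t-1}(d\theta). \tag{5}$$

Any measurable choice of solution is allowed, such as the lexicographically smallest. The algorithm uses neither the horizon nor future targets.

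**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\theta^*$ be the true type, and put $\kappa=8\sigma^2+B^2$. Let $\Theta_\rho$ be a measurable set of types whose trajectories stay within distance $\rho$ of that of $\theta^*$ under every incentive sequence. Set*
$$
Q=\log\frac1{\pi(\Theta_\rho)}+\frac{T\rho^2}{\sigma^2}.
$$
*Then Algorithm 1 satisfies $\mathbb E\,e^{R_T/2\kappa}\le e^{Q/4}$. In particular, $\mathbb E R_T\le\kappa Q/2$.*

**Corollary 1.** *Fix $P$ and a degree, and let $\Theta$ consist of all games satisfying (E) whose pseudo-gradient is a polynomial of at most that degree. Under Assumption 2, there is a single prior for which Algorithm 1 achieves $R_t=O(\log t)$ almost surely, for every $\theta^*\in\Theta$ and every target sequence.*

Both results are proved in Section VI-A.

## IV. Optimality for Every Prior

From now on, the noise is i.i.d. $\mathcal N(0,\sigma^2\mathbb I)$ and independent of $\theta\sim\pi$, so (5) is the posterior. Expectations include $\theta$. The targets form an arbitrary deterministic sequence, and we put $r(0)=x(0)$. Competing policies may know the horizon and all targets in advance.

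We require smoothness along the ideal trajectory. Below, $q_\theta(t)$ is the incentive that an informed planner would post.

**Assumption 3.** There are constants $M\ge1$ and $\gamma\in[0,1)$, and a nondecreasing function $\omega$ with $\omega(0+)=0$. For each $\theta$ and $t$ there are $q_\theta(t)\in\mathcal P$ and matrices with $|A_\theta(t)|\le\gamma$ and $|J_\theta(t)|\le M$, all measurable in $\theta$. For $x\in\mathcal X$ and $p\in\mathcal P$, write $v=x-r(t-1)$ and $w=p-q_\theta(t)$. Then:

1. $H_\theta(\cdot,p)$ is $\gamma$-Lipschitz.
2. $|H_\theta(x,p)-r(t)-A_\theta(t)v-J_\theta(t)w|\le\omega(|v|+|w|)\,(|v|+|w|)$.
3. $|w|\le M\big(|H_\theta(x,p)-r(t)|+|v|\big)$.
4. For each $\eta>0$, $\Theta$ has a partition into $N(\eta)<\infty$ measurable cells, within each of which $H_\theta,q_\theta,A_\theta,J_\theta$ vary by at most $\eta$, uniformly in their arguments.

**Assumption 4.** There are matrices $0\preceq W_t\preceq M\mathbb I$ such that $\psi_t(x)=\Psi_t(x)-\Psi_t(r(t))$ satisfies
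$$
\psi_t(x)\ge|x-r(t)|^2/M,\qquad \big|\psi_t(x)-|x-r(t)|^2_{W_t}\big|\le M|x-r(t)|^3 .
$$

Assumption 4 covers the tracking loss. It also covers any fixed $C^3$ social cost whose unique minimizer is interior and has a positive definite Hessian. Assumption 3 holds for broad nonparametric classes.

**Lemma 2.** *Let the targets lie in a compact set $\mathcal T\subset\operatorname{int}\mathcal X$. Assumption 3 holds, with $M,\gamma,\omega,N$ independent of the target sequence, in each of the following cases.*

- *Rule (E), where $\{F_\theta\}$ is compact in $C^1(\mathcal X)$ and each Jacobian $\nabla F_\theta$ is nonsingular on $\mathcal T$.*
- *Rule (G), where the pairs $(F_\theta,\alpha)$ form a compact subset of $C^1(\mathcal X)\times(0,\infty)$ and each map $x\mapsto x-\alpha F_\theta(x)$ is a $\gamma$-contraction.*

*Proof.* See Section VI-B. ∎

Define the *probing energy* of a policy as the amount by which it knowingly aims away from the targets:
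$$
\Pi_T=\sum_{t=1}^T\mathbb E\,\big|\mathbb E[x(t)\mid\mathcal F_{t-1}]-r(t)\big|^2. \tag{6}
$$
Algorithm 1 has $\Pi_T=0$. Denote its regrets by $R_T^{\rm mm}$ and $S_T^{\rm mm}$. The following is our main result.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. There are $C,\varepsilon_0>0$ depending only on $M,\gamma,B,\sigma$, and finite numbers $N_\varepsilon$ depending only on $\varepsilon,M,\gamma,\omega,N$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every prior, every horizon and every policy,*
$$
\big|\mathbb E R_T-\mathbb E R_T^{\rm mm}-\Pi_T\big|\le C\big(\varepsilon\,\mathbb E R_T+\log N_\varepsilon\big), \tag{7}
$$
$$
\mathbb E S_T^{\rm mm}\le(1+C\varepsilon)\,\mathbb E S_T+C\log N_\varepsilon. \tag{8}
$$
*If $\omega(u)=O(u)$, one may take $N_\varepsilon=N(c\varepsilon^2)$.*

*Proof.* See Sections VI-C and VI-D. ∎

By (7), probing is charged in full and earns almost nothing. The same inequality shows that solving (3) inexactly costs essentially the sum of the squared errors.

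Let $S_T^\pi$ be the optimal Bayes social regret. If $\omega(u)=O(u)$ and $N(\eta)$ is polynomial in $1/\eta$, taking $\varepsilon$ of order $1/(2+S_T^\pi)$ gives
$$
\mathbb E S_T^{\rm mm}\le S_T^\pi+O\big(\log(2+S_T^\pi)\big).
$$

Uniformity in the prior also yields a guarantee for every individual type. Write $\mathbb E_\theta$ for expectation at a fixed type. Let $S_T^*=\inf\sup_\theta\mathbb E_\theta S_T$, with the infimum over all policies, and define $R_T^*$ likewise.

**Corollary 2.** *In the setting of Theorem 2, for each $T$ and $\varepsilon\le\varepsilon_0$ there is a distribution over finitely many priors such that Algorithm 1, run with a prior drawn from it, satisfies*
$$
\sup_\theta\mathbb E_\theta S_T^{\rm mm}\le(1+C\varepsilon)S_T^*+C\log N_\varepsilon+1.
$$

**Corollary 3.** *Consider case (E) of Lemma 2.*

*(a) Suppose $q_\theta(t)=\Phi_t\beta(\theta)$ for known matrices $\Phi_t$ and a bounded map $\beta:\Theta\to\mathbb R^k$. Suppose that $\beta(\theta)$ has a bounded density under $\pi$, and that*
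$$
L_T=\log\det\Big(\mathbb I+\sum_{t\le T}\Phi_t^\top\Phi_t\Big)\to\infty .
$$
*Then $\mathbb E R_T^{\rm mm}$, the optimal Bayes tracking regret and $R_T^*$ all equal $(1+o(1))\sigma^2L_T$.*

*(b) In general, let $K_T(\rho)$ be the Euclidean $\rho$-covering number of $\{(q_\theta(t))_{t\le T}:\theta\in\Theta\}\subset\mathbb R^{nT}$. Put $E_T=\inf_{\rho>0}\{\log K_T(\rho)+\rho^2\}$. Then*
$$
cE_T-C\le R_T^*\le CE_T+C,
$$
*with constants independent of the horizon and the target sequence.*

The corollaries are proved in Section VI-E.

## V. Examples

**Example 1 (other greedy rules fail).** Take $\mathcal X=[-1,1]^2$, $P=5$ and target $0$. Give equal prior mass to the two games $F_j(x)=G_j(x-x^\circ)$, where
$$
G_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad G_2=G_1^\top .
$$
Both games are triangular, so their equilibria are unique. The incentive $p=0$ produces $x^\circ$ in both and reveals nothing. Fix $0<a<1/2$.

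- If $x^\circ=(a,-a)$, certainty equivalence posts $\frac12(G_1+G_2)x^\circ=0$ forever.
- If $x^\circ=(a,a)$, the rule that minimizes the current expected loss posts $0$ forever. When both responses are interior, that loss equals $2a^2+\frac12\sum_j|G_j^{-1}p|^2$. Otherwise it is at least $1/2>2a^2$.

Each rule thus has regret $2a^2T$. In both cases Theorem 1 bounds the expected regret of Algorithm 1 by $(4\sigma^2+4)\log2$.

**Example 2 (fixed target).** Apply Corollary 3(a) with $\beta(\theta)=-F_\theta(r)$ and $\Phi_t=\mathbb I$. If the optimal incentive has a bounded prior density, the optimal regret is $(1+o(1))\,n\sigma^2\log T$. The Lai–Robbins constant therefore holds per agent, even for infinite-dimensional classes of non-monotone games.

**Example 3 (moving targets).** Let $F_\theta(x)=\theta\phi(x)$, where $\phi$ is a vector of monomials and the coefficient matrix $\theta$ has a bounded density on a class as in Lemma 2. The optimal regret is asymptotic to
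$$
n\sigma^2\log\det\Big(\mathbb I+\sum_{t\le T}\phi(r(t))\phi(r(t))^\top\Big)
$$
whenever this quantity diverges.

For a nonparametric example, take a small Hölder ball of order $s>1$ around a strongly monotone linear game, with targets on a regular grid in an interior cube. The standard entropy estimates for Hölder balls and Corollary 3(b) give $R_T^*\asymp T^{n/(2s+n)}$.

## VI. Proofs

Throughout, $g_t=x(t)-r(t)$.

### A. Proofs of Theorem 1 and Corollary 1

Put $\Delta_t(\theta)=x_\theta(t)-x(t)$ and
$$
\Lambda_t=\int\exp\Big(\sum_{j\le t}\Big[\frac{\Delta_j^\top e(j)}{\sigma^2}-\frac{|\Delta_j|^2}{2\sigma^2}\Big]\Big)\,d\pi .
$$
The integrand is proportional to $d\pi_t/d\pi$. Under $\pi_{t-1}$, the vector $\Delta_t$ has mean $-g_t$ by (3), and ranges over a set of diameter at most $B$. Let $\mathbb E_{t-1}$ denote expectation given the past. For any predictable $\lambda$, Assumption 2 and Hoeffding's lemma give
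$$
\mathbb E_{t-1}\Big[\frac{\Lambda_t}{\Lambda_{t-1}}e^{\lambda^\top e(t)}\Big]
\le e^{\sigma^2|\lambda|^2/2}\int e^{\lambda^\top\Delta_t}d\pi_{t-1}
\le e^{-\lambda^\top g_t+(\sigma^2/2+B^2/8)|\lambda|^2}.
$$
By Cauchy–Schwarz and Assumption 2,
$$
\mathbb E_{t-1}\sqrt{\Lambda_t/\Lambda_{t-1}}\le\exp\big(-\tfrac12\lambda^\top g_t+\tfrac{\kappa}{16}|\lambda|^2\big).
$$
The choice $\lambda=4g_t/\kappa$ makes the right side $e^{-|g_t|^2/\kappa}$. Hence $\mathbb E[\sqrt{\Lambda_T}\,e^{R_T/\kappa}]\le1$.

Let $\bar\Delta_t$ be the average of $\Delta_t$ under $\pi(\cdot\mid\Theta_\rho)$. It is predictable and has norm at most $\rho$. By Jensen's inequality,
$$
\Lambda_T\ge\pi(\Theta_\rho)\exp\Big(\sum_{t\le T}\frac{\bar\Delta_t^\top e(t)}{\sigma^2}-\frac{T\rho^2}{2\sigma^2}\Big).
$$
Thus $\mathbb E\Lambda_T^{-1/2}\le\pi(\Theta_\rho)^{-1/2}e^{3T\rho^2/8\sigma^2}\le e^{Q/2}$. Another application of Cauchy–Schwarz gives $\mathbb E\,e^{R_T/2\kappa}\le e^{Q/4}$, which proves Theorem 1.

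In Corollary 1, the pseudo-gradients form a bounded subset of a space of finite dimension $k$. For each $j\ge1$, choose a $2^{-j}$-net inside $\Theta$ for the supremum norm, with at most $C2^{jk}$ points. Spread prior mass $2^{-j}$ uniformly over it.

If $x=h_\theta(p)$, then (1) shows that $x=h_{\theta^*}(p+F_\theta(x)-F_{\theta^*}(x))$. The map $h_{\theta^*}$ is continuous and semialgebraic. By the Łojasiewicz inequality [20, Sec. 2.6], such a map is Hölder continuous on compact sets. Therefore
$$
\sup_{\mathcal P}|h_\theta-h_{\theta^*}|\le C\sup_{\mathcal X}|F_\theta-F_{\theta^*}|^{a}
$$
for some $a>0$ depending on $\theta^*$. Taking $\rho=T^{-1/2}$ gives $Q=O(\log T)$. Markov's inequality yields $\mathbb P(R_T>\kappa Q/2+4\kappa\log T)\le T^{-2}$, and the Borel–Cantelli lemma finishes the proof. ∎

### B. Proof of Lemma 2

Write $r=r(t)$ and $r'=r(t-1)$.

For (E), take $q_\theta(t)=-F_\theta(r)$, $A_\theta(t)=0$ and $J_\theta(t)=-\nabla F_\theta(r)^{-1}$. These inverses are uniformly bounded by compactness. Condition 1 is trivial.

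If $x=h_\theta(p)$ is interior, then $p-q_\theta(t)=F_\theta(r)-F_\theta(x)$. Otherwise $|x-r|\ge\operatorname{dist}(\mathcal T,\partial\mathcal X)>0$, while $|p-q_\theta(t)|$ is bounded. This proves condition 3.

The map $(F_\theta,p)\mapsto h_\theta(p)$ has a closed graph and a compact domain, so it is uniformly continuous. Together with the compactness of $\{F_\theta\}$, this gives condition 4. It also shows that $x\to r$ uniformly as $p\to q_\theta(t)$. For such $p$ the response is interior, and
$$
p-q_\theta(t)=-\nabla F_\theta(r)(x-r)+o(|x-r|)
$$
uniformly. Inverting this relation proves condition 2.

For (G), take $q_\theta(t)=-F_\theta(r')-(r-r')/\alpha$, $A_\theta(t)=\mathbb I-\alpha\nabla F_\theta(r')$ and $J_\theta(t)=-\alpha\mathbb I$. Condition 1 holds because the projection is nonexpansive. The projection is inactive near $(r',q_\theta(t))$, which gives condition 2. The same interior-or-boundary alternative as above gives condition 3, and compactness gives condition 4. ∎

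### C. Two Auxiliary Lemmas

The first lemma says that, on each of finitely many cells, the tracking error is nearly a function of the incentives minus a function of the type. The remainder is small *relative to the tracking error itself*, for every incentive sequence.

**Lemma 3.** *Under Assumption 3, for each $\varepsilon\in(0,1)$ there is a partition of $\Theta$ into $N_\varepsilon$ cells, together with vectors $a_t$ and $s_t$, such that the following hold. The vector $a_t$ depends only on the cell and on $p(1),\dots,p(t)$. The vector $s_t$ depends only on $\theta$. For every incentive sequence and all $\theta,\theta'$ in one cell,*
$$
|x_\theta(t)-x_{\theta'}(t)|\le\varepsilon^2,\qquad|s_t|\le\varepsilon^2, \tag{9}
$$
*and, for every $T$,*
$$
g_t=a_t-s_t+\delta_t,\qquad\sum_{t\le T}|\delta_t|^2\le\varepsilon^2\sum_{t\le T}|g_t|^2. \tag{10}
$$

*Proof.* Here $C$ depends only on $M,\gamma$, and $c_0$ is a small constant fixed at the end. Choose $\rho\in(0,1]$ with $\omega(2\rho)\le c_0\varepsilon$. Put $\eta=c_0\varepsilon\min(\varepsilon,\rho)$, and use the partition in condition 4, so that $N_\varepsilon=N(\eta)$. If $\omega(u)=O(u)$, we may take $\eta=c\varepsilon^2$. By condition 1, trajectories within a cell differ by at most $\eta/(1-\gamma)$.

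Fix a representative $\zeta$ of a cell, and write $A_t=A_\zeta(t)$ and $J_t=J_\zeta(t)$. For $\theta$ in the cell, let $g_t^\theta=x_\theta(t)-r(t)$ and
$$
D_t^\theta=|g_{t-1}^\theta|+|p(t)-q_\theta(t)|,\qquad
\nu_t^\theta=g_t^\theta-A_tg_{t-1}^\theta-J_t\big(p(t)-q_\theta(t)\big).
$$
Conditions 2 and 4 imply
$$
|\nu_t^\theta|\le\big(\omega(D_t^\theta)+\eta\big)D_t^\theta,\qquad
|D_t^\theta-D_t^\zeta|+|\nu_t^\theta-\nu_t^\zeta|\le C\eta .
$$
Let $\chi_t=\mathbf 1\{D_t^\zeta>\rho\}$. Starting from $a_0=s_0=0$, define
$$
\begin{aligned}
a_t&=A_ta_{t-1}+J_t\big(p(t)-q_\zeta(t)\big)+\chi_t\nu_t^\zeta,\\
s_t&=A_ts_{t-1}+J_t\big(q_\theta(t)-q_\zeta(t)\big).
\end{aligned}
$$
Then $|s_t|\le M\eta/(1-\gamma)$. The remainder $\delta_t=g_t^\theta-a_t+s_t$ satisfies $\delta_0=0$ and
$$
\delta_t=A_t\delta_{t-1}+\nu_t^\theta-\chi_t\nu_t^\zeta .
$$

If $\chi_t=0$, then $D_t^\theta\le2\rho$, so $|\nu_t^\theta|\le2c_0\varepsilon D_t^\theta$. If $\chi_t=1$, then $D_t^\theta\ge\rho/2$, so $|\nu_t^\theta-\nu_t^\zeta|\le C\eta\le2Cc_0\varepsilon D_t^\theta$. Condition 3 gives $D_t^\theta\le(M+1)(|g_t^\theta|+|g_{t-1}^\theta|)$. In both cases, therefore,
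$$
|\delta_t|\le\gamma|\delta_{t-1}|+Cc_0\varepsilon\big(|g_t^\theta|+|g_{t-1}^\theta|\big).
$$
Take $\ell^2$ norms over $t\le T$, using $g_0^\theta=0$. A small enough $c_0$ gives (9) and (10). ∎

The second lemma collects standard facts about Gaussian observations.

**Lemma 4.** *Let $w$ be a bounded random vector and $Z$ a finite random variable. Let $y=w+e$, where $e\sim\mathcal N(0,\tau^2\mathbb I)$ is independent of $(w,Z)$.*

*(a) For every constant vector $w_0$, $\;2\tau^2I(w;y)\le\mathbb E|w-w_0|^2$.*

*(b) If $|w-\mathbb Ew|\le b\le\tau$, then $2\tau^2I(w;y)\ge(1-2b^2/\tau^2)\,\mathbb E|w-\mathbb Ew|^2$.*

*(c) If the range of $w$ has diameter at most $B$, then $\mathbb E\big|\mathbb E[w\mid Z]-\mathbb Ew\big|^2\le(2\tau^2+B^2/2)\,I(Z;y)$.*

*Proof.* Let $P_y$ be the law of $y$. Part (a) follows from the identity
$$
\frac{\mathbb E|w-w_0|^2}{2\tau^2}=I(w;y)+\mathrm{KL}\big(P_y\,\|\,\mathcal N(w_0,\tau^2\mathbb I)\big).
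$$

For (b), assume $\mathbb Ew=w_0=0$ and let $w'$ be an independent copy of $w$. The divergence above is at most the $\chi^2$ divergence, which equals $\mathbb E\,e^{w^\top w'/\tau^2}-1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, this is at most $b^2\,\mathbb E|w|^2/\tau^4$.

For (c), the Donsker–Varadhan inequality and Hoeffding's lemma give
$$
\mathrm{KL}(P_{y|Z}\,\|\,P_y)\ge\lambda^\top\big(\mathbb E[w\mid Z]-\mathbb Ew\big)-(\tau^2/2+B^2/8)|\lambda|^2 .
$$
Maximize over $\lambda$ and average over $Z$. ∎

### D. Proof of Theorem 2

Fix $\varepsilon\le\varepsilon_0$, and let $Z$ be the cell of Lemma 3 that contains $\theta$. For a random sequence $u$, write
$$
\|u\|^2=\mathbb E\sum_{t\le T}|u_t|^2,\qquad\|u\|_W^2=\mathbb E\sum_{t\le T}|u_t|^2_{W_t}.
$$
For the policy under consideration, abbreviate $R=\mathbb ER_T=\|g\|^2$ and $S=\mathbb ES_T$. Then $\|\delta\|^2\le\varepsilon^2R$ by (10), and $R\le MS$ by Assumption 4.

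**Step 1: a benchmark that does not depend on the policy.** Consider a passive observer who knows $Z$ and sees $z_t$, equal to $s_t$ plus independent Gaussian noise of covariance $(1+\varepsilon)\sigma^2\mathbb I$. Define
$$
\hat s_t=\mathbb E[s_t\mid Z,z_1,\dots,z_{t-1}],\qquad V=\|s-\hat s\|^2,\qquad V_W=\|s-\hat s\|_W^2 .
$$
Let $\mathcal I^+=I(\theta;z_1,\dots,z_T\mid Z)$, and let $\mathcal I^-$ be the same quantity for noise covariance $(1-\varepsilon)\sigma^2\mathbb I$. By the chain rule, (9) and Lemma 4(a),(b),
$$
(1-C\varepsilon)V\le2\sigma^2\mathcal I^+\le V. \tag{11}
$$

For a fixed input law, the mutual information of a vector Gaussian channel is concave in the inverse noise variance and vanishes at zero [18]. Hence $\mathcal I^-\le\frac{1+\varepsilon}{1-\varepsilon}\mathcal I^+$, and
$$
2\sigma^2\mathcal I^-\le(1+C\varepsilon)V. \tag{12}
$$

**Step 2: no policy predicts much better than the benchmark.** Run any policy. For the analysis only, add observations $y'_t=-\delta_t+e'_t$, where the $e'_t\sim\mathcal N(0,\varepsilon\sigma^2\mathbb I)$ are independent of everything else. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $Z$ and $y'_1,\dots,y'_t$. Then $a_t$ is $\mathcal G_{t-1}$-measurable, and (10) gives
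$$
z_t:=a_t-\big(y(t)-r(t)\big)-y'_t=s_t-e(t)-e'_t .
$$
This realizes the passive experiment of Step 1 inside the filtration $\mathcal G$.

Put $\tilde s_t=\mathbb E[s_t\mid\mathcal G_{t-1}]$ and $\tilde V=\|s-\tilde s\|^2$. Conditional means minimize squared error, so
$$
\tilde V\le\|a-s\|^2=\|g-\delta\|^2\le(1+\varepsilon)^2R .
$$
Conditionally on $\mathcal G_{t-1}$, apply Lemma 4(a) to the observation $(y(t)-r(t),\,y'_t/\sqrt\varepsilon)$ with $w_0=(a_t-\tilde s_t,0)$. Since $U$ is independent of $(\theta,z)$, data processing and the chain rule yield
$$
2\sigma^2\mathcal I^+\le2\sigma^2I(\theta;y,y'\mid Z,U)\le\|\tilde s-s+\delta\|^2+\varepsilon^{-1}\|\delta\|^2\le\tilde V+C\varepsilon R .
$$
Combining this with (11) and orthogonality gives
$$
\|\tilde s-\hat s\|^2=V-\tilde V\le C\varepsilon R,\qquad V\le(1+C\varepsilon)R. \tag{13}
$$

**Step 3: no policy gathers much more information than the benchmark.** Split the noise as $e(t)=e^1_t+e^2_t$, with independent Gaussian parts of covariances $(1-\varepsilon)\sigma^2\mathbb I$ and $\varepsilon\sigma^2\mathbb I$. Put $z^-_t=s_t-e_t^1$ and $y''_t=\delta_t+e^2_t$. Then
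$$
y(t)-r(t)=a_t-z_t^-+y''_t,
$$
so $(Z,U,z^-,y'')$ determines $y$ recursively.

Given $\theta$, $U$, the whole sequence $z^-$ and $y''_1,\dots,y''_{t-1}$, the vector $\delta_t$ is determined. The noise $e^2_t$ is independent of all these variables. The chain rule and Lemma 4(a) therefore give
$$
I(\theta;y\mid Z,U)\le\mathcal I^-+I(\theta;y''\mid Z,U,z^-)\le\mathcal I^-+\frac{\|\delta\|^2}{2\varepsilon\sigma^2}.
$$
By (12) and (13),
$$
2\sigma^2I(\theta;y\mid Z,U)\le V+C\varepsilon R. \tag{14}
$$

**Step 4: the regret identity.** Let $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $m_t=\mathbb E[g_t\mid\mathcal F_{t-1},Z]$. Since $\Pi_T=\|\bar g\|^2$, orthogonality gives
$$
R-\Pi_T=\|g-\bar g\|^2=\|m-\bar g\|^2+\|g-m\|^2 .
$$
Lemma 4(c), applied conditionally on $\mathcal F_{t-1}$, bounds the first term:
$$
\|m-\bar g\|^2\le(2\sigma^2+B^2/2)\,I(Z;y\mid U)\le C\log N_\varepsilon. \tag{15}
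$$
By (9), $|g_t-m_t|\le\varepsilon^2$. Lemma 4(b), applied conditionally on $(\mathcal F_{t-1},Z)$, together with (13) and (14), bounds the second term by $V+C\varepsilon R$.

In the other direction, $g-\bar g=(a-\bar g)-s+\delta$, and $a_t-\bar g_t$ is $\mathcal G_{t-1}$-measurable. Thus $\|g-\bar g\|\ge\sqrt{\tilde V}-\varepsilon\sqrt R$, and (13) gives $\|g-\bar g\|^2\ge V-C\varepsilon R$. Every policy therefore satisfies
$$
|R-\Pi_T-V|\le C(\varepsilon R+\log N_\varepsilon). \tag{16}
$$

For Algorithm 1 we have $\Pi_T=0$. If $\varepsilon_0$ is small enough, (16) becomes
$$
|\mathbb ER_T^{\rm mm}-V|\le C(\varepsilon V+\log N_\varepsilon). \tag{17}
$$
Now (16), (17) and the bound $V\le CR$ from (13) prove (7).

**Step 5: a lower bound on the social regret of any policy.** By (10) and Cauchy–Schwarz,
$$
\mathbb E\sum_{t\le T}\Big||g_t|_{W_t}^2-|a_t-s_t|^2_{W_t}\Big|\le C\varepsilon R. \tag{18}
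$$
Let $\zeta$ be the representative of the cell $Z$. Call round $t$ *near* if $|x_\zeta(t)-r(t)|\le2\varepsilon$. Put $a'_t=a_t$ in near rounds and $a'_t=0$ otherwise. Then $a'_t$ is $\mathcal G_{t-1}$-measurable.

In near rounds $|g_t|\le3\varepsilon$, so $\psi_t(x(t))\ge|g_t|^2_{W_t}-3M\varepsilon|g_t|^2$. In the other rounds $|g_t|\ge\varepsilon$, so $|s_t|\le\varepsilon|g_t|$ and
$$
\psi_t(x(t))\ge0\ge|s_t|_{W_t}^2-M\varepsilon^2|g_t|^2 .
$$
Summing over $t$ and using (18), we obtain
$$
S\ge\|a'-s\|_W^2-C\varepsilon R\ge\|\tilde s-s\|_W^2-C\varepsilon R=V_W-\|\tilde s-\hat s\|_W^2-C\varepsilon R .
$$
By (13) and $R\le MS$,
$$
V_W\le(1+C\varepsilon)S. \tag{19}
$$

**Step 6: an upper bound on the social regret of Algorithm 1.** In this step, all policy-dependent quantities refer to Algorithm 1. Orthogonality, (13) and (16) give
$$
\|a-\tilde s\|^2=\|a-s\|^2-\tilde V\le R-V+C\varepsilon R\le C(\varepsilon R+\log N_\varepsilon).
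$$
Consequently,
$$
\|a-s\|_W^2=\|\tilde s-s\|_W^2+\|a-\tilde s\|_W^2\le V_W+C(\varepsilon R+\log N_\varepsilon).
$$

If $|g_t|>2\varepsilon^2$, then $|g_t|\le2|m_t|$. Hence $|g_t|^3\le2\varepsilon^2|g_t|^2+4B|m_t|^2$ in every round. Since $\bar g=0$, (15) gives $\|m\|^2\le C\log N_\varepsilon$. Assumption 4 and (18) now yield
$$
S\le V_W+C(\varepsilon R+\log N_\varepsilon).
$$
Using $R\le MS$, we conclude that $\mathbb ES_T^{\rm mm}\le(1+C\varepsilon)V_W+C\log N_\varepsilon$. The quantity $V_W$ does not depend on the policy, so applying (19) to the competing policy proves (8). ∎

### E. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Fix $T$. Under the same incentives, two types in a cell of size $\eta$ have trajectories within $\eta/(1-\gamma)$ of each other. By Pinsker's inequality, their observation laws under any policy are within $C\eta\sqrt T$ in total variation. Each $\Psi_t$ is uniformly continuous. Hence there is a finite set $\Theta'\subset\Theta$ over which the worst-case regret of any policy is within $1/2$ of its worst case over $\Theta$.

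For a prior $\pi$ on $\Theta'$, let $u^\pi\in\mathbb R^{\Theta'}$ list the expected regrets of Algorithm 1 run with $\pi$. Let $\mathcal C$ be the convex hull of these vectors. By the minimax theorem and (8),
$$
\inf_{u\in\mathcal C}\max_{\theta\in\Theta'}u_\theta=\sup_\pi\inf_{u\in\mathcal C}\pi^\top u\le\sup_\pi\pi^\top u^\pi\le(1+C\varepsilon)S_T^*+C\log N_\varepsilon .
$$
Choose a finite mixture within $1/2$ of the infimum. ∎

*Proof of Corollary 3.* The preceding argument shows that $R_T^*\le1+\sup_\pi\mathbb ER_T^{\rm mm}$. Also, $R_T^*$ is at least the optimal Bayes regret of any prior. By (11), (13) and (17), the optimal Bayes regret and $\mathbb ER_T^{\rm mm}$ both lie between
$$
(1-C\varepsilon)\,2\sigma^2\mathcal I^+\quad\text{and}\quad(1+C\varepsilon)\,2\sigma^2\mathcal I^++C\log N_\varepsilon .
$$
It remains to estimate $\mathcal I^+$. Under (E), we have $s_t=J_t(q_\theta(t)-q_\zeta(t))$. The matrix $J_t$ and the vector $q_\zeta(t)$ are known given $Z$, and $J_t$ and $J_t^{-1}$ are uniformly bounded.

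(a) Given $Z$, the passive experiment is a Gaussian linear regression for $\beta$. Its information matrix $G$ lies between two constant multiples of $\sum_t\Phi_t^\top\Phi_t$, so $\log\det(\mathbb I+G)=L_T+O(1)$. Since $\beta$ is bounded, the Gaussian maximum-entropy bound gives $2\mathcal I^+\le L_T+C$ for every prior.

For the lower bound, let $\mathsf h$ denote differential entropy. The bounded density gives $\mathsf h(\beta\mid Z)\ge-C-\log N_\varepsilon$. Given $Z$, the error of the ridge estimator has second-moment matrix
$$
(\mathbb I+G)^{-1}\big(\mathbb E[\beta\beta^\top\mid Z]+G\big)(\mathbb I+G)^{-1}\preceq C(\mathbb I+G)^{-1}.
$$
Thus $\mathsf h(\beta\mid Z,z)\le C-L_T/2$, and so $2\mathcal I^+\ge L_T-C-2\log N_\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$.

(b) We use the entropy argument of [19], with $\varepsilon=\varepsilon_0$. Conditioning on the nearest point of a $\rho$-cover and applying Lemma 4(a) gives $\mathcal I^+\le\log K_T(\rho)+C\rho^2$ for every prior. This proves the upper bound.

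For the lower bound, we may assume that $E_T$ is large. Take $\rho^2=E_T/2$, so that $\log K_T(\rho)\ge E_T/2$. Some cell then contains at least $e^{E_T/2}/N_\varepsilon$ types whose incentive sequences are $\rho$-separated. Their signals $(s_t)_{t\le T}$ are $c\rho$-separated.

Put a uniform prior on $\lfloor e^{c'E_T}\rfloor$ of these types, with $c'>0$ small. By the Gaussian tail bound and a union bound, the nearest signal identifies the type with probability at least $1/2$. Fano's inequality gives $\mathcal I^+\ge cE_T-C$. ∎

## VII. Concluding Remarks

We have shown that a planner with one incentive per agent can always make the expected response equal the target. This alone gives logarithmic regret in all polynomial games with unique equilibria. In smooth classes with Gaussian noise, it also solves the dual control problem to leading order for every prior.

Three limitations remain. The optimality theorem uses Gaussian noise, whereas Theorem 1 needs only sub-Gaussian noise. The algorithm learns the incentives needed for the targets, and we do not claim that it identifies the whole type. Finally, it requires a posterior integral and a fixed point in each round. For decoupled agents with independent priors, the fixed point is a scalar root for each agent. Whether a polynomial-time rule can be equally good in non-monotone games is open.
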